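# DOUBLY LOGARITHMIC ERROR BOUNDS FOR AN ADAPTIVE CONTROLLER THAT LEARNS FROM EXPERTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kumar proposed an adaptive controller whose parameter estimate is the mean of a "confidence" distribution over a continuum of experts. He bounded the sum of its first $T$ normalized absolute prediction errors by a multiple of $\ln T$. We ask how fast this sum can really grow.

We treat both of his explicit updating schemes, with $d$ parameters and a fixed true parameter in the interior of the parameter set. The sum is $O((\ln\ln T)^{d-1})$ for an ideal system, and $O((\ln\ln T)^{d})$ under a summable disturbance. The same bounds hold for the summed tracking error of a strictly minimum phase system following a bounded reference. When the parameter set is a ball, both orders are attained in closed loop for almost every system, by signals chosen for the horizon $T$. For these systems the tracking error need not be summable, even without a disturbance.

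**Key words.** Adaptive Control, Learning Theory, Exponential Weights, Log-Concave Densities

**AMS(MOS) subject classifications.** 93C40, 68Q32, 52A40

## 1. Introduction.

Kumar [5] carried the method of learning from experts, due to Littlestone and Warmuth [7] and Cesa-Bianchi *et al.* [1], over to adaptive control. Every parameter vector is an expert whose weight is discounted by its absolute prediction error, and the controller uses the weighted mean. For an ideal system he showed that the normalized absolute errors add up to $O(\ln T)$.

His proof bounds the error of the mean expert by the mean error of the experts. In an ideal system, however, two experts placed symmetrically about the true parameter make opposite errors and keep equal weights. Only the boundary of the parameter set prevents complete cancellation. How much of the logarithm survives?

One might guess that the total error is bounded. We show that, with $d$ parameters and an interior true parameter about which the parameter set is not symmetric, its worst case over all regressor sequences has order exactly
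$$(\ln\ln T)^{d-1}.$$
A summable disturbance raises the exponent to $d$. Theorems 1 and 2 give the upper bounds for the estimator and for the closed loop. Theorem 3 gives matching lower bounds with the regressors generated by the controlled system itself, under conditions that almost every system satisfies when the parameter set is a ball.

The best earlier bound we know for this estimator is the logarithmic one, and we know of no earlier unbounded lower bound. The closest later work is that of Paes Leme, Podimata and Schneider [8]. They use the mean of a log-concave density with a linearized update, and bound its error by a multiple of $d\ln T$ plus the total disturbance. Bounds free of $T$ are known for *other* estimators: the orthogonalized projection algorithm [3] and the method of Cosson *et al.* [2] in the ideal case, and the method of Sakaue [9] under summable disturbances. Our lower bounds show that no analysis can give such a bound for the posterior mean.

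## 2. System Description.

The system is
$$y(t)=\phi^T(t-1)\theta^\circ+w(t),\qquad t\ge1, \tag{2.1}$$
with
$$\phi(t-1):=(y(t-1),\ldots,y(t-p),u(t-1),\ldots,u(t-p))^T,\qquad \theta^\circ:=(a_1,\ldots,a_p,b_1,\ldots,b_p)^T .$$
Put $d:=2p$. The unknown vector $\theta^\circ$ lies in the interior of a known compact convex set $\Theta\subset\mathbb R^d$. The disturbance satisfies $\sum_t|w(t)|\le\bar w<\infty$. We distinguish two cases, and attach an exponent to each:
$$m:=d-1\ \text{ in the ideal case } (w\equiv0),\qquad m:=d\ \text{ in the disturbed case}.$$
The system is *strictly minimum phase* if $b_1+b_2s+\cdots+b_ps^{p-1}\ne0$ for $|s|\le1$. The output is to follow a bounded reference $y^*(t)$. In [5], $\Theta$ is a ball centered at the origin, and $w\equiv y^*\equiv0$.

## 3. The Adaptive Controller.

Let $n(t):=1+2\max\{1,\sup_\Theta\|\theta\|\}\,\|\phi(t)\|$. Starting from $q(0,\theta)\equiv1$ on $\Theta$, update the confidence by
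$$q(t,\theta)=q(t-1,\theta)\exp\left[-\ell\left(\frac{y(t)-\phi^T(t-1)\theta}{n(t-1)}\right)\right].$$
We assume that, for some $\alpha,\beta>0$,
$$\ell\text{ is even, convex and }\beta\text{-Lipschitz},\qquad \alpha|r|\le\ell(r)\le\alpha|r|+\beta r^2. \tag{3.1}$$
Both explicit schemes of [5] are of this form. Let $0<\mu<1$.

**Example 1.** The factor $1-\mu|r|$ corresponds to $\ell(r)=-\ln(1-\mu|r|)$ for $|r|\le1$. We continue $\ell$ along its tangents for $|r|>1$. The continuation is never used if $|w(t)|\le1$. □

**Example 2.** The factor $(1-\mu)^{|r|}$ corresponds to $\ell(r)=\mu'|r|$, where $\mu':=-\ln(1-\mu)$. □

The bound in [5] also covers all factors lying between these two. For that larger class the logarithm cannot be removed, so a symmetry assumption is needed.

**Example 3.** Use the first scheme for $r>0$ and the second for $r<0$. Take $w\equiv0$ and a constant nonzero regressor. After $t$ steps, the normalized residual $r$ has confidence density proportional to $g(r)e^{-t\ell(r)}$, where $g$ is bounded, and continuous and positive at $0$. By dominated convergence, the mean of $tr$ tends to $1/\mu-1/\mu'\neq0$. The sum of the errors therefore has order $\ln T$. □

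From now on (3.1) holds. The estimate and the prediction error are
$$\hat\theta(t):=\frac{\int_\Theta\theta\, q(t,\theta)\,d\theta}{\int_\Theta q(t,\theta)\,d\theta},\qquad e(t):=y(t)-\phi^T(t-1)\hat\theta(t-1).$$
The input $u(t)$ is chosen to satisfy
$$\phi^T(t)\hat\theta(t)=y^*(t+1), \tag{3.2}$$
so that $e(t)=y(t)-y^*(t)$. A *run* is any solution of (2.1) and (3.2). If the coordinate $b_1$ does not vanish on $\Theta$, then each initial condition, reference and disturbance give exactly one run.

## 4. Analysis of the Estimator.

In this section $d\ge1$ is arbitrary, and $\phi(t)$ is any sequence in $\mathbb R^d$. The letters $c,C$ denote positive constants that may change from line to line. The volume of a set $U$ is $|U|$.

Given $x_1,x_2,\ldots\in\mathbb R^k$ with $\|x_t\|\le1$ and $1\le k\le d$, define
$$N_t(z):=\|z\|+\sum_{s\le t}|x_s^Tz|,\qquad U_t:=\{N_t\le1\},\qquad \sigma_t(x):=\max_{z\in U_t}|x^Tz|.$$
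Thus $|x^Tz|\le\sigma_t(x)N_t(z)$. Our first lemma is a variant of the volume argument in [5], and of the determinant argument for least squares [6].

**Lemma 1.** *With $C$ depending only on $d$,*
$$\sum_{t=1}^T\sigma_{t-1}(x_t)\le C\ln\Big(1+\sum_{t=1}^T\|x_t\|\Big).$$

*Proof.* Let $\sigma:=\sigma_{t-1}(x_t)=x_t^Tz^*\le1$, with $z^*\in U_{t-1}$. On the subset $\frac34z^*+\frac14U_{t-1}$ of $U_{t-1}$ we have $x_t^Tz\ge\sigma/2$, and so $N_{t-1}/N_t\le1-\sigma/3$. By polar coordinates,
$$|U_t|=\int_{U_{t-1}}\left(\frac{N_{t-1}}{N_t}\right)^kdz\le\left(1-\frac{\sigma}{3\cdot4^{k}}\right)|U_{t-1}|.$$
Multiply these inequalities, and use $U_T\supseteq(1+\sum\|x_t\|)^{-1}U_0$. □

We will argue by induction on the dimension, by conditioning on hyperplanes. This requires a class of problems closed under such conditioning.

Fix $R>0$ and $M\ge3$, and put $H:=\ln M$. For $0\le k\le d$ and $L\ge1$, a *$(k,L)$-model* consists of the following data on a $k$-dimensional Euclidean affine space:

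1. a convex $M$-Lipschitz function $\rho\ge0$ with $\rho(z)+\rho(z')\ge\|z-z'\|-2R$ for all $z,z'$;
2. affine functions $r_1,\ldots,r_T$ whose gradients $x_t$ satisfy $\|x_t\|\le1$ and $\ln(1+\sum\|x_t\|)\le M$;
3. a point, taken as the origin, with $V_T(0)\le L$, where $V_t:=\rho+\sum_{s\le t}\ell(r_s)$.

Write $r_t(z)=x_t^Tz-\omega_t$. Then
$$\sum_t|\omega_t|\le L/\alpha,\qquad \rho(z)\ge\|z\|-L-2R. \tag{4.1}$$
Let $E_t$ denote expectation under the density proportional to $e^{-V_t}$. Put
$$D_t:=\{V_t\le L+1\},\qquad h_t(\xi):=\max_{z\in D_t}|\xi^Tz|.$$
The convex bodies $D_t$ decrease with $t$ and contain the origin.

In Lemmas 2 and 3, constants depend only on $d,R,\alpha,\beta$, and $a\lesssim b$ means $a\le CL^Cb$. The assertion to be proved is
$$\sum_{t=0}^{T-1}|E_tr_{t+1}|\lesssim H^k\quad\text{in every }(k,L)\text{-model}. \tag{$\mathrm P_k$}$$
The next lemma says that, while the width in some direction stays within a factor of two, the problem effectively loses one dimension.

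**Lemma 2.** *Assume $(\mathrm P_{k-1})$. In a $(k,L)$-model, let $\xi\ne0$, and let $\mathcal T$ be a set of times $t<T$ at which $h/2\le h_t(\xi)\le h$. Then, for every $\kappa\ge0$,*
$$\sum_{t\in\mathcal T}E_t\Big[1\{|\xi^Tz|\ge\kappa\}\,\big|E_t(r_{t+1}\mid\xi^Tz)\big|\Big]\lesssim e^{-\kappa/(4h)}H^{k-1}.$$

*Proof.* By scaling we may take $\|\xi\|=1$. We use three consequences of convexity.

First, contracting $D_t$ by the factor $L+1$ towards a minimizer of $V_t$ gives a set on which $V_t\le\min V_t+1$. Hence
$$\int e^{\min V_t-V_t}\,dz\ge e^{-1}(L+1)^{-k}|D_t|.$$
Second, since $V_t(0)\le L$, we have $\{V_t\le L+i\}\subseteq iD_t$ for $i\ge1$. Third, for $t\in\mathcal T$, every section of $D_t$ orthogonal to $\xi$ has $(k-1)$-volume at most $2k|D_t|/h$. This is because $D_t$ contains a double cone over the section of total height at least $h/2$.

Let $j_t(\zeta)$ be the least integer $j\ge1$ such that $V_t\le L+j$ somewhere on the hyperplane $\xi^Tz=\zeta$. The second fact gives $|\zeta|\le j_t(\zeta)h$. Split the hyperplane according to the least integer $i\ge1$ with $V_t\le L+i$. On the $i$-th piece, $e^{\min V_t-V_t}\le e^{1-i}$. So the density $p_t$ of $\xi^Tz$ satisfies
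$$p_t(\zeta)\lesssim\frac1h\sum_{i\ge j_t(\zeta)}i^{k-1}e^{-i}\lesssim\frac1h\,e^{-j_t(\zeta)/2}. \tag{4.2}$$

Fix $\zeta$ and $j$, and let $t'$ be the last $t\in\mathcal T$ with $j_t(\zeta)=j$, if there is one. Some point $z$ of the hyperplane has $V_{t'}(z)\le L+j$. By (4.1), $\|z\|\le 2L+j+2R$, and hence $V_{t'+1}(z)\le C(L+j)$. The restriction to the hyperplane, with horizon $t'+1$ and origin $z$, is therefore a $(k-1,C(L+j))$-model. Its expectations are the conditional expectations of the original model. By $(\mathrm P_{k-1})$,
$$\sum_{t\in\mathcal T:\ j_t(\zeta)=j}\big|E_t(r_{t+1}\mid\xi^Tz=\zeta)\big|\lesssim j^CH^{k-1}.$$
Combine this with (4.2), integrate over $\kappa\le|\zeta|\le jh$, and sum over $j$. The result is
$$\lesssim H^{k-1}\sum_{j\ge\kappa/h}j^{C+1}e^{-j/2}\lesssim e^{-\kappa/(4h)}H^{k-1}. \qquad\square$$

**Lemma 3.** *$(\mathrm P_k)$ holds for $0\le k\le d$.*

*Proof.* For $k=0$ this is (4.1). Let $k\ge1$, and assume $(\mathrm P_{k-1})$. Put $R_t:=\max_{D_t}\|z\|\le CL$. Call $t$ *early* if $R_t>M^{-2}$, and *late* otherwise.

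*Early times.* These fall into $\lesssim H$ classes of the form $h/2<R_t\le h$. At the last time in a class, choose a unit vector $\xi$ pointing to a farthest point of $D_t$. Then $h/2\le h_t(\xi)\le h$ throughout the class. By Lemma 2 with $\kappa=0$, each class contributes $\lesssim H^{k-1}$. So the early times contribute $\lesssim H^k$.

*Late times.* If $t$ is late and $\|z\|=M^{-2}$, then $V_t(z)\ge L+1$. Hence $1\le V_t(z)-V_t(0)\le M^{-1}+\beta N_t(z)$. By homogeneity,
$$M^2\|z\|\le2\beta N_t(z)\quad\text{for all }z. \tag{4.3}$$

For $0\le\lambda\le1$, replace every $\omega_s$ by $\lambda\omega_s$. This gives another $(k,L)$-model, which we mark with a superscript $\lambda$. By (4.1) and (4.3), at late times,
$$|V_t^\lambda(z)-V_t^\lambda(z')|\le CN_t(z-z'),\qquad V_t^\lambda\ge cN_t-CL.$$
It follows that
$$cU_t\subseteq D_t^\lambda\subseteq CL\,U_t. \tag{4.4}$$
It also follows that $\int e^{\min V_t^\lambda-V_t^\lambda}\,dz\ge c|U_t|$, and that
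$$V_t^\lambda-\min V_t^\lambda\ge\max\{0,cN_t-CL\}\ge cN_t/L-C.$$
So, for every $\lambda$, the density of $E_t^\lambda$ is at most
$$\bar\pi_t:=C|U_t|^{-1}e^{-cN_t/L},\qquad\text{and}\qquad\int(1+N_t)^2\,\bar\pi_t\,dz\lesssim1. \tag{4.5}$$

Let $F_t(\lambda):=E_t^\lambda[x_{t+1}^Tz]$. In view of (4.1), it suffices to bound the sum of $|F_t(1)|$ over late times.

At $\lambda=0$, only $\rho$ can fail to be even. Thus, by (4.3),
$$|V_t^0(z)-V_t^0(-z)|\le2M\|z\|\le CN_t(z)/M.$$
Pair $z$ with $-z$, and use $|e^{-a}-e^{-b}|\le|a-b|(e^{-a}+e^{-b})$ and (4.5). This gives $|F_t(0)|\lesssim\sigma_t(x_{t+1})/M$. By Lemma 1, these terms sum to $\lesssim1$.

Let $\ell'$ be the right derivative of $\ell$. Differentiation under the integral gives
$$F_t(1)-F_t(0)=\sum_{s\le t,\ x_s\ne0}I_{s,t},\qquad I_{s,t}:=\omega_s\int_0^1\operatorname{Cov}_t^\lambda\big(x_{t+1}^Tz,\ \ell'(x_s^Tz-\lambda\omega_s)\big)\,d\lambda.$$
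We divide the pairs $(s,t)$ into two groups.

(a) *Pairs with $\sigma_t(x_s)\ge M^{-2}\sigma_{s-1}(x_s)$.* The covariance is unchanged if $x_{t+1}^Tz$ is replaced by $r^\lambda_{t+1}$. Since $|\ell'|\le\beta$, its modulus is at most $2\beta E_t^\lambda|E_t^\lambda(r^\lambda_{t+1}\mid x_s^Tz)|$. Fix $s$ and $\lambda$. By (4.4),
$$cM^{-2}\sigma_{s-1}(x_s)\le h_t^\lambda(x_s)\le CL\,\sigma_{s-1}(x_s).$$
So the times $t$ fall into $\lesssim H$ classes, to each of which Lemma 2 applies with $\xi=x_s$. The pairs in this group contribute $\lesssim\sum_s|\omega_s|H^k\lesssim H^k$.

(b) *The remaining pairs.* Since $\ell'$ is monotone and bounded by $\beta$, for every real $\zeta$,
$$|\omega_s|\int_0^1|\ell'(\zeta-\lambda\omega_s)-\ell'(-\lambda\omega_s)|\,d\lambda\le\int_{\mathbb R}|\ell'(\zeta+r)-\ell'(r)|\,dr\le2\beta|\zeta|.$$
Subtract the constant $\ell'(-\lambda\omega_s)$ from the second argument of the covariance, and center the first. The centered first argument has modulus $\lesssim\sigma_t(x_{t+1})(1+N_t)$. Bound the density by $\bar\pi_t$, and integrate over $\lambda$ first. We obtain
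$$|I_{s,t}|\lesssim\sigma_t(x_{t+1})\int(1+N_t)\,|x_s^Tz|\,\bar\pi_t\,dz\lesssim\sigma_t(x_{t+1})\,\sigma_t(x_s)\le\frac{\sigma_t(x_{t+1})\,\sigma_{s-1}(x_s)}{M^2}.$$
By Lemma 1, the sum over all $s$ and $t$ is $\lesssim1$. □

It remains to replace the boundary of $\Theta$ by a steep penalty, and to gain one more factor $H$ from symmetry in the ideal case.

**Theorem 1.** *Let (3.1) hold, and let $\theta^\circ$ be interior to $\Theta$. There is a constant $C$, depending only on $\Theta,\theta^\circ,\ell,\bar w$, such that for every regressor sequence and every $T$,*
$$\sum_{t=1}^T\frac{|e(t)|}{n(t-1)}\le C\left[\ln\ln\Big(16+\sum_{t=1}^T\frac{\|\phi(t-1)\|}{n(t-1)}\Big)\right]^m.$$
*Here $m=d-1$ if $w\equiv0$, and $m=d$ if $\sum|w(t)|\le\bar w$.*

*Proof.* Put $z:=\theta-\theta^\circ$, $\Gamma:=\Theta-\theta^\circ$, and
$$x_t:=\frac{\phi(t-1)}{n(t-1)},\qquad\omega_t:=\frac{w(t)}{n(t-1)},\qquad r_t(z):=x_t^Tz-\omega_t .$$
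Then $-e(t+1)/n(t)$ is the mean of $r_{t+1}$ under $q(t,\cdot)$. Choose $\kappa,R>0$ with $[-\kappa,\kappa]^d\subseteq\Gamma\subseteq\{\|z\|\le R\}$, and let
$$M:=\max\Big\{3,\ R/\kappa,\ \ln\Big(1+\sum_{t\le T}\|x_t\|\Big)\Big\}.$$
We must bound the sum by $CH^m$.

Let $\Gamma'$ be any convex body between the cube and $\Gamma$, and let $\gamma$ be its gauge function. The penalty $\rho:=\kappa M(\gamma-1)^+$ vanishes on $\Gamma'$, is $M$-Lipschitz, and is at least $\|z\|-R$. It therefore defines a $(d,1+\beta\bar w)$-model. We claim that
$$\int_{\Gamma'}e^{-V_t}\ge c|U_t|,\qquad\int(1+N_t)e^{-V_t}\le C|U_t|,\qquad\int_{\mathbb R^d\setminus\Gamma'}N_te^{-V_t}\le\frac{C|U_t|}M. \tag{4.6}$$
The first bound holds because $V_t\le C$ on $\min\{\kappa,1\}U_t\subseteq\Gamma'$. The second follows from $V_t\ge\rho/2+cN_t-C$. For the third, use the same inequality and polar coordinates for the norm $N_t$. A ray leaving $\Gamma'$ at radius $s_0$ contributes at most a constant times
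$$\int_{s_0}^\infty s^de^{-cs}e^{-\kappa M(s/s_0-1)/2}\,ds\le\frac{2s_0}{\kappa M}\sup_{s\ge s_0}s^de^{-cs}\le\frac CM.$$

Take $\Gamma'=\Gamma$. By (4.6),
$$\frac{|e(t+1)|}{n(t)}\le C\left(|E_tr_{t+1}|+\frac{\sigma_t(x_{t+1})}M+|\omega_{t+1}|\right).$$
Lemmas 1 and 3 now give the bound $CH^d$.

Suppose next that $w\equiv0$. On the cube, the confidence is even in $z$ and $r_{t+1}$ is odd, so the cube contributes nothing to the mean. The rest of $\Gamma$ is the disjoint union of the sets $\Gamma_i\cap\{|z_i|>\kappa\}$, where
$$\Gamma_i:=\Gamma\cap\{|z_1|,\ldots,|z_{i-1}|\le\kappa\},\qquad1\le i\le d.$$
Let $E_t^{(i)}$ refer to the model with $\Gamma'=\Gamma_i$. By (4.6),
$$\frac{|e(t+1)|}{n(t)}\le C\sum_{i=1}^d\Big|E_t^{(i)}\big[1\{|z_i|>\kappa\}\,r_{t+1}\big]\Big|+\frac{C\sigma_t(x_{t+1})}M.$$
For the $i$-th term, take $\xi$ to be the $i$-th coordinate vector. The widths $h_t(\xi)$ are bounded by a constant $h_*$. Apply Lemma 2 with $h=2^{-j}h_*$ for $j=0,1,\ldots$. Since $\sum_j\exp(-\kappa2^j/(4h_*))<\infty$, the total is at most $CH^{d-1}$. □

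## 5. The Closed Loop.

We now bring in the control law. The boundedness argument is that of the Key Technical Lemma of Goodwin and Sin [3], with attention to uniformity.

**Theorem 2.** *Under the assumptions of Theorem 1, let the system be strictly minimum phase, with a fixed initial condition, and let $|y^*(t)|\le\bar y$. Along every run, $u$ and $y$ are bounded, $y(t)-y^*(t)\to0$, and for some $C$,*
$$\sum_{t=1}^T|y(t)-y^*(t)|\le C(\ln\ln T)^m\qquad(T\ge16).$$
*If $b_1$ does not vanish on $\Theta$, one constant $C$ serves for all references and disturbances obeying the bounds $\bar y$ and $\bar w$.*

*Proof.* By (4.6), $|e(t)|/n(t-1)\le C\sigma_{t-1}(x_t)+|w(t)|$. Suppose that $\sigma_{t-1}(x_t)\ge\varepsilon$ at $j$ different times. Deleting all other $x_t$ only increases these numbers, so Lemma 1 gives $j\varepsilon\le C\ln(1+j)$. Hence, for each $\varepsilon>0$,
$$|e(t)|\le\varepsilon\,n(t-1) \tag{5.1}$$
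at all but $j(\varepsilon)$ times, where $j(\varepsilon)$ does not depend on the run.

Let $Y(t):=1+\max_{s\le t}|y(s)|$. By the minimum phase property, $u(t-1)$ is the output of a stable causal filter driven by $y$ and $w$ up to time $t$. Thus $n(t-1)\le C_0Y(t)$. Take $\varepsilon=1/(2C_0)$. Whenever (5.1) holds, $|y(t)|\le\bar y+Y(t)/2$, and so
$$Y(t)\le\max\{Y(t-1),\,2+2\bar y\}.$$
Therefore $Y$ and $n$ are bounded. Now (5.1) gives $e(t)\to0$, and Theorem 1 gives the bound on the sum.

If $b_1$ does not vanish on $\Theta$, then (3.2) gives $|u(t-1)|\le CY(t-1)$. So $Y(t)\le CY(t-1)$ at the $j(\varepsilon)$ exceptional times, and the bound on $n$ is uniform. □

## 6. The Exponents Are Exact.

Let $S$ be the backward shift, and put
$$\Delta:=1-S,\qquad A:=1-\sum_i a_iS^i,\qquad B:=\sum_i b_iS^i.$$
We assume that the system starts at rest and is *minimal*: $A$ and $B$ are coprime, $B\neq0$, and $(a_p,b_p)\ne(0,0)$.

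Choose polynomials with $AX_1-BX_2=1$. For any signals $v,w$ vanishing for $t\le0$,
$$y=Bv+X_1w,\qquad u=Av+X_2w \tag{6.1}$$
solve (2.1). Moreover, $\phi^T(t)\theta=\Pi_\theta(S)v(t)+\psi^T(t)\theta$, where $\psi$ is a fixed finite moving average of $w$, and
$$\Pi_\theta:=(\theta_1+\cdots+\theta_pS^{p-1})B+(\theta_{p+1}+\cdots+\theta_{2p}S^{p-1})A.$$
By minimality, $\theta\mapsto\Pi_\theta$ is injective. It is thus a bijection onto the polynomials of degree less than $d$. Define a basis $g_0,\ldots,g_{d-1}$ by $\Pi_{g_j}=\Delta^j$, and write $\theta=\theta^\circ+\sum_{j<d}z_jg_j$.

In the ideal case we need some asymmetry, and assume that
$$\text{the interval } I:=\{s:\theta^\circ+s\,g_{d-1}\in\Theta\}\text{ is not symmetric about }0. \tag{6.2}$$

**Example 4.** If $\Theta$ is a ball with center $\theta_c$, then (6.2) says that $(\theta^\circ-\theta_c)^Tg_{d-1}\ne0$. The left side is a rational function of $\theta^\circ$. For $A=1$ and $B=bS^p$, it equals $\pm\binom{2p-1}{p-1}b+O(1)$ as $b\to\infty$, so it is not identically zero. Thus almost every $\theta^\circ\in\Theta$ is minimal and satisfies (6.2). For $p=1$ and $\theta_c=0$, the condition is $a_1^2+b_1^2\ne a_1$. □

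In the disturbed case (6.2) is not needed. Instead we take $w(t+1):=-\Delta^dv(t)$, and put $z_d:=1$. In both cases,
$$\phi^T(t)\theta-y(t+1)=\sum_{j=0}^mz_j\,\Delta^jv(t)+\psi^T(t)(\theta-\theta^\circ), \tag{6.3}$$
with $\psi\equiv0$ in the ideal case. The coordinate $z_m$ has a preferred sign. We design $v$ to pass this preference along the chain $z_m,z_{m-1},\ldots,z_0$, gaining a factor $\ln\ln T$ at each link.

**The signal.** Fix a finitely supported initial signal $v_0$, a time $T_0$ after which its regressors and disturbances vanish, and a number $\varepsilon\in\{1,\frac12,\frac14,\ldots\}$. We append a signal $v_1$ after time $T_0$.

Let $K$ be a large power of two. Constants may now depend on the system, $\Theta$, $\ell$, $v_0$, $T_0$ and $\varepsilon$, but not on $K$. The letter $\delta$ denotes any bound of the form $CK^C2^{-K}$.

The signal $v_1$ consists of *stages* $i=K^m,\ldots,2K^m-1$. Put $W_j(i):=2^{\lfloor i/K^j\rfloor}$ for $0\le j\le m$, so that
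$$W_m(i)=2,\qquad 2^{K^{m-j}}\le W_j(i)<2^{2K^{m-j}}. \tag{6.4}$$
For $j=m-1,\ldots,0$ in turn, stage $i$ contains a *burst of level $j$* if $K^j$ divides $i$. This burst has parameters
$$P:=W_j(i),\qquad Q:=\varepsilon W_{j+1}(i)/K,\qquad\tau:=P/Q\ge2^{K-2}.$$
It consists of $\nu:=2^{3K^m}$ identical *pulses*
$$(1+S+\cdots+S^{3\tau-1})^jf.$$
Here $f$ is a lopsided tent: it rises linearly from $0$ to $Q/(2^j\nu)$ in $\tau/K^2$ steps, and returns linearly to $0$ in $\tau$ steps. Each pulse occupies its own time *slot*. The slot ends with a fixed number of zeros, enough that the pulse has no effect on $\phi$ or on the terms of (6.3) outside it.

The $j$-th difference of a pulse is $(1-S^{3\tau})^jf$. This is a sum of separated copies of $f$, with coefficients of total modulus $2^j$. So, over one burst of level $j$,
$$\|\Delta^jv\|_1=\tfrac12P(1+K^{-2}),\qquad\|\Delta^{j+1}v\|_1=2Q. \tag{6.5}$$
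For $l<j$ we have $\|\Delta^lv\|_1\le(3\tau)^mP$. For $j+2\le l\le m$ we have $\|\Delta^lv\|_1\le CK^2Q^2/P$. By (6.4), both cases give
$$\|\Delta^lv\|_1\le\delta\,2^{K^{m-l}}\qquad(0\le l\le m,\ l\ne j,j+1). \tag{6.6}$$

In particular, a single pulse in stage $i$ has $\|\Delta^lv\|_1\le2W_l(i)/\nu$ for every $l\le m$. There are at most $2K^m$ bursts, and exactly $K$ of them have level $m-1$. Hence, for large $K$,
$$\|v_1\|_\infty\le\delta,\qquad\|\Delta^mv_1\|_1\le5\varepsilon,\qquad\text{and the last slot ends before time }2^{6K^m}. \tag{6.7}$$

**The confidence during a pulse.** Fix a pulse of level $0$ in a stage $i\ge\frac32K^m$. Write
$$W_j:=W_j(i),\qquad Z_j:=W_jz_j,\qquad|Z|:=\sum_{j<m}|Z_j|.$$
To each pulse of level $j$, with parameters $P,Q$, associate the function
$$G(z):=\int_0^1\Big(|\lambda Pz_j-Qz_{j+1}|+|\lambda K^{-2}Pz_j+Qz_{j+1}|\Big)\,d\lambda.$$
Let $V:=(\alpha/\nu)\sum G$, where the sum is over all pulses before the fixed one. Then
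$$c|Z|\le V\le C(|Z|+|z_m|). \tag{6.8}$$
For the lower bound, the last completed burst of level $j$ has $P\ge W_j/2$, and $G\ge P|z_j|/4$. For the upper bound, the values of $P$ over the bursts of level $j$ so far sum to at most $2W_j$, and the values of $Q$ to at most $2\varepsilon W_{j+1}$.

Let $V^0(z_m)$ be the value of $-\ln q(T_0+1,\theta)$ for the signal $v_0$, at $z_0=\cdots=z_{m-1}=0$. In the ideal case, its defining sum is a continuous even function of $z_m$. In the disturbed case it is a constant.

Let $\pi$ be the probability law with density proportional to $e^{-V^0-V}$. Here $(z_0,\ldots,z_{m-1})$ ranges over $\mathbb R^m$, while $z_m\in I$ in the ideal case and $z_m=1$ in the disturbed case. Let $\hat z_j(t)$ be the mean of $z_j$ under $q(t,\cdot)$.

**Lemma 4.** *For $t$ in the slot of the fixed pulse and $0\le j\le m$,*
$$|W_j\hat z_j(t)-E_\pi Z_j|\le\delta,\qquad E_\pi|Z_j|\le C.$$

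*Proof.* We first show that, on $\Theta$,
$$|-\ln q(t,\theta)-V^0(z_m)-V(z)|\le\delta(1+|Z|). \tag{6.9}$$
Note that $z_m$ is bounded on $\Theta$, and that $|z_j|\le2^{-K}|Z_j|$ for $j<m$. The contribution of $v_0$ is a fixed Lipschitz function of $\theta$. It therefore differs from $V^0$ by at most $\delta|Z|$.

Over a pulse of level $j$, the sum $\nu\sum_t|z_j\Delta^jv+z_{j+1}\Delta^{j+1}v|$ is a Riemann sum for $G$. The falling sides of the tents give the first term of $G$, and the rising sides give the second. The error is at most $CQ|z_j|\le\delta|Z|$.

By (6.6), the other differences in (6.3) contribute at most $\delta(1+|Z|)$ in total. So does the unfinished pulse. The term with $\psi$ occurs only in the disturbed case, where $\sum\|\psi(t)\|\le C$ by (6.7), and $\|\theta-\theta^\circ\|\le\delta|Z|$.

Finally, the regressors and residuals generated by $v_1$ have size at most $\delta$. By (3.1), a residual $r$ is therefore charged $\ell(r/n)=\alpha|r|(1+O(\delta))$. Together with (6.8), this proves (6.9).

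Next we compare the supports. In the disturbed case, $\theta\in\Theta$ unless $|Z|\ge c2^K$. In the ideal case, the gauge of $\Theta-\theta^\circ$ changes by at most $\delta|Z|$ between $\theta-\theta^\circ$ and $z_mg_m$. So, for fixed $Z_0,\ldots,Z_{m-1}$, the conditions $\theta\in\Theta$ and $z_m\in I$ disagree on a set of $z_m$ of length at most $\delta|Z|$.

Work in the coordinates $Z_j$. By (6.8) and (6.9), both unnormalized densities are at most $Ce^{-c|Z|}$. By the preceding comparisons, the integral of their absolute difference against $1+|Z|$ is at most $\delta$. By (6.8), their masses are at least $c$. Both assertions follow. □

**Lemma 5.** *For large $K$,* $\ |E_\pi Z_0|\ge c\,(\ln K/K)^m$.

*Proof.* Let $s_j:=\operatorname{sgn}z_j$. Use the identity
$$|a\mp b|=\max\{|a|,|b|\}\mp\operatorname{sgn}(ab)\min\{|a|,|b|\}.$$
It shows that $G$ is a function of the moduli $|z_j|,|z_{j+1}|$, minus $s_js_{j+1}J$, where
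$$J:=\int_0^1\Big(\min\{\lambda P|z_j|,Q|z_{j+1}|\}-\min\{\lambda K^{-2}P|z_j|,Q|z_{j+1}|\}\Big)\,d\lambda\ \ge0.$$
Let $J_j:=(\alpha/\nu)\sum J$, summed over the earlier pulses of level $j$.

Given all the moduli, the signs have a law proportional to $\exp(\sum_{j<m}J_js_js_{j+1})$, subject only to the constraint on $z_m$. This is the classical Ising chain [4]. The variables $s_0s_1,\ldots,s_{m-1}s_m,s_m$ are conditionally independent, and their product is $s_0$. Hence
$$E_\pi Z_0=E_\pi\Big[|Z_0|\,\chi\prod_{j<m}\tanh J_j\Big], \tag{6.10}$$
where $\chi$ is the conditional mean of $s_m$.

In the disturbed case, $\chi=1$. In the ideal case, write $I=[-c_1,c_2]$, where $c_1\ne c_2$ are positive. Then $\chi=0$ if $|z_m|\le\min\{c_1,c_2\}$, and $\chi=\operatorname{sgn}(c_2-c_1)$ otherwise. In both cases the integrand in (6.10) has one sign.

Consider the event that $|\chi|=1$ and $1\le|Z_j|\le2$ for all $j<m$. By (6.8), it has probability at least $c$. On it, $|Z_m|\ge c$.

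The last $\lfloor\frac12\log_2K\rfloor$ completed bursts of level $j$ exist because $i\ge\frac32K^m$. Each of them has
$$W_j/\sqrt K\le P\le W_j,\qquad Q\ge\varepsilon W_{j+1}/(2K).$$
On our event, restricting the first term of $J$ to $\lambda\ge\frac12$ shows that their pulses satisfy
$$J\ge\frac12\min\left\{\frac1{2\sqrt K},\ \frac cK\right\}-\frac2{K^2}\ge\frac{c'}K.$$
Thus $J_j\ge c\ln K/K$ for every $j<m$, and (6.10) gives the result. □

**Theorem 3.** *Let (3.1) hold, let $\theta^\circ$ be interior to $\Theta$, and let the system be minimal and start at rest. Consider either of the following cases:*

- *$w\equiv0$, condition (6.2) holds, and $m=2p-1$;*
- *$w$ may be chosen subject to $\sum|w(t)|\le1$, and $m=2p$.*

*Then the following hold.*

(i) *There is $c>0$ such that, for every large $T$, some run with $|y^*|\le1$ has*
$$\sum_{t=1}^T|y(t)-y^*(t)|\ge c\,(\ln\ln T)^m.$$

(ii) *For every positive function $\eta(T)\to0$, there is a single run, with $|y^*|\le1$ and $y^*(t)\to0$, such that*
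$$\limsup_{T\to\infty}\frac{\sum_{t=1}^T|y(t)-y^*(t)|}{\eta(T)(\ln\ln T)^m}=\infty.$$

*Proof.* Evaluate (6.3) at $\theta=\hat\theta(t)$, and sum over the slot of the fixed pulse. Over this slot,
$$\sum v=\frac{W_0(1+K^{-2})}{2\nu},\qquad\sum\Delta^jv=0\ \ (j\ge1),\qquad\sum|\Delta^jv|\le\frac{2W_j}\nu .$$
In the disturbed case we also have $\sum\|\psi\|\le C/\nu$, and $\|\hat\theta(t)-\theta^\circ\|\le\delta$ by Lemma 4. Lemmas 4 and 5 therefore give
$$\sum_{\text{slot}}|e(t+1)|\ge\Big|\sum_{\text{slot}}e(t+1)\Big|\ge\frac1\nu\Big(\frac12|E_\pi Z_0|-\delta\Big)\ge\frac c\nu\Big(\frac{\ln K}K\Big)^m.$$
There are $\nu K^m/2$ such pulses, so the total error is at least $c(\ln K)^m$.

Given a large $T$, take the largest power of two $K$ with $2^{6K^m}\le T$. Then $\ln K\ge c\ln\ln T$, and (6.7) gives
$$\sum_{t\le T}|e(t)|\ge c\,(\ln\ln T)^m. \tag{6.11}$$

Now *define* $y^*(t+1):=\phi^T(t)\hat\theta(t)$. This makes (6.1) a run, with $|y^*|\le C\|v\|_\infty$ and $e=y-y^*$. Taking $v_0=0$ and $\varepsilon=1/8$ proves (i).

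For (ii), repeat the construction for $k=1,2,\ldots$, with $\varepsilon=2^{-k-3}$. At step $k$, let $v_0$ be the signal built so far, and start after the previous horizon. Let $c_k$ be the resulting constant in (6.11). Choose the horizon $T_k$ so large that $c_k\ge k\,\eta(T_k)$, and that the new piece of the reference is bounded by $1/k$. Later pieces do not change the errors up to time $T_k$. In the disturbed case, $\sum|w(t)|\le1$ by (6.7). □

## 7. Concluding Remarks.

Suppose that $\Theta$ is a ball on which $b_1\ne0$. Theorems 2 and 3 then determine the worst summed tracking error, over references with $|y^*|\le1$, for almost every strictly minimum phase system of order $p$ in $\Theta$, started at rest. It has order $(\ln\ln T)^{2p-1}$ in the ideal case, and $(\ln\ln T)^{2p}$ when disturbances with $\sum|w(t)|\le1$ are allowed.

Section 6 also shows that Theorem 1 is exact for unrestricted regressors, in odd as well as even dimensions. One chooses any basis $g_j$, defines $\phi(t)$ by $\phi^T(t)g_j=\Delta^jv(t)$, and sets $\psi\equiv0$. This gives the exponent $d$ in the disturbed case. In the ideal case with $d\ge2$, a basis satisfying (6.2) exists unless $\Theta$ is symmetric about $\theta^\circ$, in which case all errors vanish. For $d=1$, the ideal bound is already a constant.

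We have not optimized the dependence of the constants on $d$, on $\bar w$, or on the distance from $\theta^\circ$ to the boundary. It would be interesting to know whether the linearized update of [8], which lacks the symmetry used here, obeys a similar law.
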